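# Even measures with a Toeplitz-dot-Hankel Hilbert transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all even probability measures, with finite moments and infinite support, for which the matrix of the weighted Hilbert transform in the orthogonal polynomial basis is a diagonally scaled Hadamard product of a Toeplitz and a Hankel matrix. Up to a row scaling, the upper triangle of this matrix is the first associated connection matrix. Apart from constant recurrence coefficients, there are three classes. The first solves a second-order nonlinear recurrence whose generic complex solution is elliptic, and it contains the ultraspherical and Hermite polynomials. The second is Sturmian and contains a Fibonacci Jacobi matrix. The third is sieved. For the elliptic sequences and the Sturmian sequences of irrational slope, we also give product formulæ for the connection coefficients of every order of association. In the Sturmian case, each nonzero coefficient is a single power of the coupling constant.

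## 1 Introduction

Let $\mu$ be an even probability measure on $\mathbb R$ with finite moments and infinite support. Its monic orthogonal polynomials are generated by a sequence of numbers $u_n>0$:
$$p_{n+1}(x)=xp_n(x)-u_np_{n-1}(x),\qquad p_0(x)=1,\qquad p_{-1}(x)=0.\tag{1}$$
Replacing $u_n$ by $u_{n+c}$ produces the associated polynomials $p_n(x;c)$, and we denote their connection coefficients by $V^{(c)}$:
$$p_n(x;c)=\sum_{\ell=0}^nV^{(c)}_{\ell,n}\,p_\ell(x).\tag{2}$$

The case $c=1$ describes the Hilbert transform. For polynomials $\varphi$ and $\psi$, let:
$$\mathcal H(\varphi,\psi)=\frac1{2\pi}\iint\frac{\varphi(x)\psi(t)-\varphi(t)\psi(x)}{t-x}\,d\mu(t)\,d\mu(x).\tag{3}$$
If $\mu$ has a bounded density, this is the inner product of $\varphi$ with $\frac1\pi\,\mathrm{p.v.}\!\int\frac{\psi(t)}{t-x}\,d\mu(t)$. Since the integrand is a polynomial, Eq. (3) makes sense for every $\mu$. The matrix $G_{\ell,n}=\mathcal H(p_\ell,p_n)$ is antisymmetric and vanishes when $n-\ell$ is even. Orthogonality and the standard formula $p_{n-1}(x;1)=\int\frac{p_n(x)-p_n(t)}{x-t}\,d\mu(t)$ give:
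$$G_{\ell,n}=\frac{u_1\cdots u_\ell}{2\pi}\,V^{(1)}_{\ell,n-1},\qquad \ell<n.\tag{4}$$

A few associated connection problems have closed-form solutions. Watson [5, §3.15.2] treats the first associated ultraspherical polynomials, Lewanowicz [8] treats all orders of association, and Askey and Wimp [2] treat the Hermite polynomials. Klippenstein and Slevinsky [7, §4] observe that all these formulæ have the Toeplitz-dot-Hankel structure that Townsend, Webb, and Olver [15] found in classical connection problems. They also use $V^{(1)}$ to compute Hilbert transforms [7, §6]. This suggests a converse question: for which measures does the Hilbert transform have this structure?

We say that $\{u_n\}$ is *TH* if there are complex sequences $d,d',T,H$ such that:
$$G_{\ell,n}=d_\ell\,T_{n-\ell}\,H_{n+\ell}\,d'_n\qquad\text{for all }\ell,n\ge0.\tag{5}$$
By Eq. (4), $V^{(1)}$ is then a diagonally scaled Toeplitz-dot-Hankel matrix.

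One more definition is needed for the answer. Let $\xi_0=0$ and $0<\xi_j<1$ for $j\ge1$. We call $\{\xi_j\}$ a *Möbius sequence* in either of two cases. In the first, $\xi_j=\frac12$ for all $j\ge1$. In the second, there are an integer $r\ge1$ and a real $\tau$ such that $\xi_r\ne\frac12$, $\xi_j=\frac12$ whenever $r\nmid j$, and:
$$(1-\xi_{jr})\,\xi_{jr+r}+\tau\,\xi_{jr}\,(1-\xi_{jr+r})=\xi_r,\qquad j\ge0.\tag{6}$$

**Theorem 1.1.** *A positive sequence $\{u_n\}_{n\ge1}$ is TH if and only if, up to a positive constant factor, it is of one of the following types.*

*(i) Constant.*

*(ii) Elliptic. The numbers $v_n=u_1-u_n$ are nonzero for $n\ge2$, and there is a real $\kappa$ with $\kappa v_2\ne u_2$ such that:*
$$(\kappa v_n-u_n)\,v_{n-1}v_{n+1}=u_1u_n(u_2-u_n),\qquad n\ge3.\tag{7}$$

*(iii) Sturmian. For some $\beta\ne0$:*
$$u_1=1+\beta,\qquad u_n=\beta^{\nu_n-\nu_{n-1}}\quad(n\ge2),\tag{8}$$
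*where either $\nu_n=\lfloor n\alpha\rfloor$ with $0\le\alpha<1$, or $\nu_n=\lceil n\alpha\rceil-1$ with $0<\alpha\le1$.*

*(iv) Sieved. For some $\beta\ne0$, some fraction $\alpha=\nu/k\in(0,1)$ in lowest terms, and some Möbius sequence $\{\xi_j\}$:*
$$u_{jk}=(1+\beta)\xi_j,\qquad u_{jk+1}=(1+\beta)(1-\xi_j),\qquad u_n=\beta^{\lfloor n\alpha\rfloor-\lfloor(n-1)\alpha\rfloor}\quad(n\not\equiv0,1\bmod k).\tag{9}$$

No regularity or asymptotic behaviour of $u_n$ is assumed, and the types are not disjoint. A sequence of type (ii) is determined by $u_1,\dots,u_4$. Table 1 locates some familiar families.

**Table 1.** Examples of TH sequences, for generic values of the parameters.

| Family | Data | Type |
|---|---|---|
| Ultraspherical | $u_n=\frac{n(n+2g-1)}{(n+g)(n+g-1)}$ | (ii) |
| Continuous $q$-ultraspherical | the same, with each factor $z$ replaced by $\sinh\eta z$ | (ii) |
| Hermite | $u_n=n$ | (ii), $\kappa=-1$ |
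| Symmetric Meixner–Pollaczek | $u_n=n(n+2g-1)$ | (ii), $\kappa=-1$ |
| Critical almost Mathieu in the chiral gauge [3], phase zero | $u_n=\sin^2n\eta$ | (ii), $\kappa=-1$ |
| Kesten–McKay | $\alpha=0$ | (iii) |
| Off-diagonal Fibonacci with $u_1=1+\beta$ | $\alpha=(3-\sqrt5)/2$ | (iii) |
| Sieved ultraspherical of the first kind [1] | $\beta=1$, $\xi_j=j/(2j+2g)$ | (iv) |

The closest converse result known to us is due to Štampach and Šťovíček [14], who determine the Hankel matrices that commute with Jacobi matrices from the Askey scheme. Weighted Hankel examples are given by Kalvoda and Šťovíček [6]. Our problem also reduces to a commutation relation, but it has an unknown Toeplitz factor and the Jacobi matrix is not drawn from a prescribed list.

The elliptic recurrence coefficients in §3 are those of the difference Lamé operator; see van Diejen and Görbe [4]. The theta function identity used there is a form of the two-particle kernel identity of Ruijsenaars [13], which underlies the $Q$-operators studied by Rains and Rosengren [12]. Explicit connection matrices for the almost Mathieu polynomials appear in the work of Qu and Wang [11, §8]. We claim no novelty for that identity or for that special case. The passage from almost additive sequences to integer parts in §5 is classical in the theory of Sturmian words [9, Ch. 2].

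In §2, we convert Eq. (5) into a periodicity condition on a sequence of points in the plane. We prove sufficiency in §§3 and 4, and necessity in §5.

## 2 A periodicity criterion

A *normalization* of $\{u_n\}$ is a sequence of points $R_n=(a_n,b_n)\in\mathbb C^2$, $n\ge0$, with $a_0=0$ and $a_nb_{n-1}=u_n$ for $n\ge1$. Every coordinate other than $a_0$ is nonzero. The polynomials $P_n=p_n/(b_0\cdots b_{n-1})$ satisfy $xP_n=b_nP_{n+1}+a_nP_{n-1}$. For $m\ge1$, let:
$$\Psi_m(n)=b_na_{n+m}+\tau_m\,a_nb_{n+m},\tag{10}$$
where $\tau_m$ is the unique number for which $\Psi_m(m)=\Psi_m(0)$. We call *level $m$ periodic* if $\Psi_m(n+m)=\Psi_m(n)$ for all $n\ge0$, and we consider the condition:

**(P)** Level $m$ is periodic for every $m\ge1$ such that $\tau_1\cdots\tau_{m-1}\ne0$.

**Lemma 2.1.** *A sequence is TH if and only if one of its normalizations satisfies (P).*

*Proof.* Eq. (3) gives $\mathcal H(x\varphi,\psi)-\mathcal H(\varphi,x\psi)=-\frac1\pi\int\varphi\,d\mu\int\psi\,d\mu$. Hence, in any normalization and for $(\ell,n)\ne(0,0)$:
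$$b_\ell\mathcal H(P_{\ell+1},P_n)+a_\ell\mathcal H(P_{\ell-1},P_n)=b_n\mathcal H(P_\ell,P_{n+1})+a_n\mathcal H(P_\ell,P_{n-1}).\tag{11}$$
Together with antisymmetry and $\mathcal H(P_0,P_1)=1/(2\pi b_0)$, the equations with $n-\ell\in\{0,2,4,\dots\}$ determine the matrix column by column. Consider the ansatz:
$$\mathcal H(P_\ell,P_{\ell+2m+1})=t_mh_{\ell+m},\qquad t_0=1,\qquad h_s\ne0.\tag{12}$$
For $n=\ell\ge1$, Eq. (11) becomes $b_\ell h_\ell=a_\ell h_{\ell-1}$. For $n=\ell+2m$ with $m\ge1$, put $s=\ell+m$ and multiply by $b_s/h_{s-1}$. Then Eq. (11) becomes:
$$t_{m-1}b_\ell a_s+t_ma_\ell b_s=t_{m-1}b_sa_{s+m}+t_ma_sb_{s+m}.\tag{13}$$
If $t_{m-1}\ne0$, this says that $t_m=\tau_mt_{m-1}$ and that level $m$ is periodic. Thus Eq. (12) implies (P). Conversely, if (P) holds, then all the equations are solved by:
$$t_m=\tau_1\cdots\tau_m,\qquad h_s=\frac1{2\pi b_0}\prod_{j=1}^s\frac{a_j}{b_j},\tag{14}$$
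so Eq. (12) holds.

By antisymmetry, Eq. (12) implies Eq. (5). Suppose in turn that Eq. (5) holds. Since $G_{\ell,\ell+1}=-G_{\ell+1,\ell}\ne0$, the numbers $d_n$, $d_n'$, $T_{\pm1}$, and $H_{2s+1}$ are nonzero, and $d'_n/d_n$ is a constant multiple of $\rho^n$ with $\rho=-T_{-1}/T_1$. As $\rho^{\ell+2m+1}=\rho^{m+1}\rho^{\ell+m}$, Eq. (12) holds for $P_n=d_0p_n/d_n$. ∎

Condition (P) is unaffected when all $a_n$, and hence all $u_n$, are multiplied by a constant. It is also unaffected by the change of normalization:
$$(a_n,b_n)\mapsto\epsilon^{(-1)^n}\left(\sigma\rho^na_n,\ \sigma^{-1}\rho^{-n-1}b_n\right),\qquad \epsilon\sigma\rho\ne0,$$
which multiplies $\tau_m$ by $\rho^{2m}$ and $\Psi_m$ by an $m$-periodic factor.

Periodicity of level 1 reads $\tau_1a_{n-1}b_n=v_n$. The case $\tau_1=0$ is exactly type (i), and (P) then requires nothing more. Otherwise $v_n\ne0$ for all $n\ge2$. We then rescale so that $u_2=1$ and write $u_1=1+\beta$, where $\beta>-1$ and $\beta\ne0$. Choosing $\epsilon,\sigma,\rho$ so that $\tau_1=\beta$ and $a_1=b_1=1$, we arrive at the *reduced normalization*:
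$$R_0=(0,1+\beta),\qquad R_1=R_2=(1,1),\qquad R_n=\left(\frac{u_n}{b_{n-1}},\frac{v_n}{\beta a_{n-1}}\right)\quad(n\ge2).\tag{15}$$
Thus a nonconstant sequence is TH if and only if $v_n\ne0$ for $n\ge2$ and the points (15) satisfy (P). This reduction and the next lemma are algebraic, so they also apply to (P) for sequences of nonzero complex numbers.

**Lemma 2.2.** *If level 2 of the reduced normalization is periodic, then Eq. (7) holds with $\kappa=\tau_2/\beta^2$. Moreover, $\kappa v_2=u_2$ if and only if $\tau_2=\beta$.*

*Proof.* Let $X_n=a_nb_n$. For $n\ge2$, we have $X_{n-1}\Psi_2(n-2)=u_{n-1}u_n+\kappa v_{n-1}v_n$ and $\beta X_{n-1}X_n=u_nv_n$. Hence $\Psi_2(n-2)=\Psi_2(n)$ is equivalent to:
$$\frac{u_{n-1}u_n+\kappa v_{n-1}v_n}{u_nv_n}=\frac{u_{n+1}u_{n+2}+\kappa v_{n+1}v_{n+2}}{u_{n+1}v_{n+1}}.$$
After multiplication by $v_nv_{n+1}$, this says that $E_n=E_{n+1}$, where:
$$E_n=\left(\kappa v_n/u_n-1\right)v_{n-1}v_{n+1}-u_1v_n.$$
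Since $v_1=0$, we obtain $E_n=E_2=-u_1v_2$, which is Eq. (7). The last claim follows from $v_2=\beta$ and $u_2=1$. ∎

## 3 Elliptic sequences

Let $[z]=\theta_1(\eta z)$, where $\theta_1$ is the Jacobi theta function of nome $q$ [10, Ch. 20], and let $[z]_m=[z][z+1]\cdots[z+m-1]$. Define:
$$a(z)=\frac{[z]}{[z+g]},\qquad b(z)=\frac{[z+2g]}{[z+g]},\qquad u_z=a(z)b(z-1)=\frac{[z][z+2g-1]}{[z+g][z+g-1]}.\tag{16}$$
In this section, Eqs. (1) and (2) are read as algebraic identities, so the parameters and the order $c$ may be complex.

**Theorem 3.1.** *For the coefficients (16), the following holds as an identity of meromorphic functions of the parameters:*
$$V^{(c)}_{\ell,\ell+2m}=\frac{[1-g]_m\,[c]_m}{[1]_m\,[c+g]_m}\cdot\frac{[\ell+1]_m\,[\ell+m+c+2g]_m}{[\ell+1+g]_m\,[\ell+m+c+g]_m}.\tag{17}$$

Since $[z+\ell]_m=[z]_{\ell+m}/[z]_\ell$ and $[z+\ell+m]_m=[z]_{\ell+2m}/[z]_{\ell+m}$, this is a diagonally scaled Toeplitz-dot-Hankel matrix. The limit $\eta\to0$ is the ultraspherical formula of Lewanowicz [8].

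*Proof.* Let $f_\lambda(z)=a(z)b(z+\lambda)$. Weierstrass' three-term identity takes the form:
$$f_\lambda(z)-f_\lambda(w)=\frac{[g][\lambda+g][z-w][z+w+\lambda+2g]}{[z+g][z+\lambda+g][w+g][w+\lambda+g]}.\tag{18}$$
Indeed, for generic parameters both sides are elliptic in $z$ with the same two simple poles. Their residues agree at $z=-g$, hence also at the other pole, and both sides vanish at $z=w$.

The numbers $W(m,\ell)=V^{(c)}_{\ell,\ell+2m}$ are determined by $W(0,\ell)=1$, $W(m,-1)=0$ for $m\ge1$, and:
$$W(m,\ell)-W(m,\ell-1)=u_{\ell+1}W(m-1,\ell+1)-u_{\ell+2m-1+c}W(m-1,\ell).$$
The right-hand side of Eq. (17) has these boundary values because $[0]=0$. To check the recurrence, let $t_m$ denote the first fraction in Eq. (17), and put $s=\ell+m$ and $\lambda=m+c-1$. After division by the common factor:
$$t_{m-1}\frac{[\ell+1]_{m-1}[s+c+2g]_{m-1}}{[\ell+1+g]_{m-1}[s+c+g]_{m-1}},$$
the recurrence becomes, term by term:
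$$\frac{t_m}{t_{m-1}}\left\{f_\lambda(s)-f_\lambda(s-m)\right\}=f_{-m}(s)-f_{-m}(s+\lambda).\tag{19}$$
By Eq. (18), the two differences have the same denominator and share the factor $[g][2s-m+\lambda+2g]$. What remains is $(t_m/t_{m-1})[\lambda+g][m]=[m-g][\lambda]$, which holds by the definition of $t_m$. ∎

For $c=1$, Eq. (19) says that every level of the normalization $R_n=(a(n),b(n))$ is periodic. A density argument extends this to all of type (ii), which spares us a list of degenerate elliptic curves.

**Proposition 3.2.** *Every sequence of type (ii) is TH.*

*Proof.* Fix such a sequence. The case $n=3$ of Eq. (7) expresses $\kappa$ as a rational function of $\mathbf u=(u_1,\dots,u_4)$. The factor $\kappa v_n-u_n$ is never zero, since Eq. (7) would then give $u_n=u_2$ and thus $\kappa v_2=u_2$. Hence Eq. (7) expresses $u_5,u_6,\dots$ as rational functions of $\mathbf u$, all regular at the given point. The same is then true of $a_n$, $b_n$, $\tau_m$, and $\Psi_m(n+m)-\Psi_m(n)$ in the reduced normalization. It suffices to prove that these differences vanish identically.

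A constant multiple of a generic sequence (16) has every level periodic, so it satisfies Eq. (7) by Lemma 2.2. It therefore suffices to show that the Zariski closure $Y$ of the initial values of such sequences is all of $\mathbb C^4$.

The variety $Y$ is irreducible, because it is parametrized by meromorphic functions on a connected manifold. Shifting $\eta g$ by half the quasi-period of $\theta_1$ turns Eq. (16) into a constant multiple of:
$$\frac{\theta_1(n\eta)\,\theta_1((n+2g-1)\eta)}{\theta_4((n+g)\eta)\,\theta_4((n+g-1)\eta)}.$$
Letting $q\to0$, we see that $Y$ contains the initial values of:
$$u_n=C\sin(n\eta)\sin(n\eta+\phi).\tag{20}$$
These form a set of dimension three, since $u_1$, $u_2$, and $u_3/(u_2-u_1)=1+2\cos2\eta$ may be prescribed generically. As $u_n-u_j=C\sin((n-j)\eta)\sin((n+j)\eta+\phi)$, they lie on the hypersurface $v_2v_4=u_3(u_3-u_2)$. If $Y$ had dimension three, it would lie on this hypersurface too.

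However, $Y$ also contains the initial values of the Legendre sequence $u_n=4n^2/(4n^2-1)$, obtained from $g=\frac12$ and $\eta\to0$. That sequence is strictly decreasing, so $v_2v_4>0>u_3(u_3-u_2)$. Hence $Y=\mathbb C^4$. ∎

For example, let $u_n=\sin^2n\eta$ with $\eta/\pi$ irrational. The normalization $a_n=\sin n\eta$, $b_n=\sin(n+1)\eta$ is orthonormal, and it has $\tau_m=-1$ and $\Psi_m(n)=\sin\eta\sin m\eta$. Eq. (14) gives:
$$\mathcal H(P_\ell,P_{\ell+2m+1})=\frac{(-1)^m}{2\pi\sin((\ell+m+1)\eta)}.$$

## 4 Sturmian and sieved sequences

Fix $\beta>-1$ with $\beta\ne0$. For $i,j\in\mathbb Z$, define *vertices*, lines, and bilinear forms by:
$$Z_i=(\beta^i,\beta^{-i}),\qquad L_i=\{(a,b):\beta^{-i}a+\beta^{i+1}b=1+\beta\},$$
$$\langle(a,b),(a',b')\rangle_j=\beta^{-j}ba'+\beta^{j+1}ab'.$$
The line $L_i$ passes through $Z_i$ and $Z_{i+1}$. If $\beta\ne1$, the vertices are distinct and $L_i$ contains no other vertex. The point $R_0=(0,1+\beta)$ lies on $L_{-1}$. We shall make repeated use of the incidence relations:
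$$\langle Z_i,S\rangle_j=1+\beta\iff S\in L_{i+j},\qquad\langle S,Z_i\rangle_j=1+\beta\iff S\in L_{i-j-1}.\tag{21}$$

We call level $m$ *standard* if there is an integer $\nu_m$ such that $R_m=Z_{\nu_m}$ and $\langle R_n,R_{n+m}\rangle_{\nu_m}=1+\beta$ for all $n\ge0$. A standard level is periodic, with $\tau_m=\beta^{2\nu_m+1}\ne0$.

A sequence of type (iii) has the normalization $R_0=(0,1+\beta)$, $R_n=Z_{\nu_n}$ for $n\geq1$. Since $\nu_{n+m}-\nu_n-\nu_m\in\{0,1\}$ for $n,m\ge1$, Eq. (21) shows that every level is standard. Thus **every sequence of type (iii) is TH**.

A sequence of the form (9) has the normalization:
$$R_n=Z_{\lfloor n\alpha\rfloor}\quad(k\nmid n),\qquad R_{jk}=(1+\beta)\left(\beta^{j\nu-1}\xi_j,\ \beta^{-j\nu}(1-\xi_j)\right)\in L_{j\nu-1}.\tag{22}$$

**Lemma 4.1.** *Let $\xi_0=0$ and $0<\xi_j<1$ for $j\ge1$. The points (22) satisfy (P) if and only if the points $(\xi_j,1-\xi_j)$ do.*

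*Proof.* If $k\nmid m$, then level $m$ is standard with $\nu_m=\lfloor m\alpha\rfloor$. This follows from Eq. (21), because $\lfloor(n+m)\alpha\rfloor-\lfloor n\alpha\rfloor-\lfloor m\alpha\rfloor$ always lies in $\{0,1\}$, equals $0$ if $k\mid n$, and equals $1$ if $k\mid n+m$.

If $m=ik$, write $\tau_m=\beta^{2i\nu}\tau$. Then $\Psi_m(n)=\beta^{i\nu}(1+\tau)$ for all $n$ with $k\nmid n$, while:
$$\Psi_m(jk)=\beta^{i\nu-1}(1+\beta)^2\left\{(1-\xi_j)\xi_{j+i}+\tau\xi_j(1-\xi_{j+i})\right\}.$$
So $\tau$ is the constant at level $i$ of the points $(\xi_j,1-\xi_j)$, and level $m$ is periodic exactly when that level is. ∎

**Lemma 4.2.** *Let $\xi_0=0$ and $0<\xi_j<1$ for $j\ge1$. The points $(\xi_j,1-\xi_j)$ satisfy (P) if and only if $\{\xi_j\}$ is a Möbius sequence.*

*Proof.* If $\xi_j=\frac12$ for all $j\ge1$, then every $\Psi_m$ is constant, with $\tau_m=1$. Otherwise, let $r\ge1$ be least with $\xi_r\ne\frac12$.

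Assume (P). For $1\le m<r$, the equation $\Psi_m(m)=\Psi_m(0)$ gives $\tau_m=1$, so that:
$$\Psi_m(i)=\tfrac12-2\left(\xi_i-\tfrac12\right)\left(\xi_{i+m}-\tfrac12\right).$$
This equals $\frac12$ for $0\le i<m$, and hence for all $i$. Therefore the indices at which $\xi_i\ne\frac12$ are at least $r$ apart. Periodicity of level $r$ gives Eq. (6) with $\tau=\tau_r$.

Suppose that $\xi_{jr}=\xi_{jr+r}=\frac12$, with $j$ least. Then Eq. (6) gives $\xi_r=(1+\tau)/4$, and the preceding instance of Eq. (6) gives $(1-\tau)(\frac12-\xi_{jr-r})=0$. So $\tau=1$ and $\xi_r=\frac12$, a contradiction. It follows that every $i$ with $r\nmid i$ is at distance less than $r$ from a multiple of $r$ at which $\xi\ne\frac12$. Hence $\xi_i=\frac12$.

Conversely, assume Eq. (6) with $r=1$. It says that $M(\xi_j,1)^\top$ is a multiple of $(\xi_{j+1},1)^\top$, where $M$ is the first of the matrices:
$$M=\begin{pmatrix}-\tau&\xi_1\\-1-\tau&1\end{pmatrix},\qquad M^m=\begin{pmatrix}-B&C\\-A-B&A\end{pmatrix}.$$
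The power $M^m$ has the displayed form for some $A,B,C$, because it is a linear combination of $I$ and $M$. Hence:
$$A(1-\xi_j)\xi_{j+m}+B\xi_j(1-\xi_{j+m})=C,\qquad j\ge0.$$
If $A=0$, the cases $j=0,1$ give $C=B=0$. Then $M$ is nilpotent, which forces $\tau=1$ and $\xi_1=\frac12$. So $A\ne0$, and $\Psi_m$ is constant.

Finally, for a Möbius sequence with $r\ge2$, the points $2(\xi_j,1-\xi_j)$ are of the form (22) with $\beta=1$, $\alpha=1/r$, and inner sequence $\{\xi_{jr}\}$. Lemma 4.1 reduces this case to $r=1$. ∎

By these two lemmata, **every sequence of type (iv) is TH**, which completes the sufficiency part of Theorem 1.1.

The Sturmian sequences of irrational slope are also limits of the sequences (16). This solves their connection problem for every order of association.

**Corollary 4.3.** *Let $\{u_n\}$ be given by Eq. (8), with $\beta>0$ and $\alpha$ irrational. For every integer $c\ge1$, we have $V^{(c)}_{\ell,\ell+2m}=\beta^E$, where:*
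$$E=m+\sum_{j=0}^{m-1}\left(\nu_{j+1}+\nu_{c+j}+\nu_{\ell+1+j}-\nu_{\ell+m+c+j}\right).$$

*Proof.* By continuity, we may assume that $\beta\ne1$. Up to a constant factor, $\theta_1(z)$ equals:
$$e^{-\mathrm iz}\prod_{i\ge0}\left(1-q^{2i}e^{2\mathrm iz}\right)\left(1-q^{2i+2}e^{-2\mathrm iz}\right).$$
Choose $e^{\mathrm i\eta}=q^\alpha$ and $e^{\mathrm i\eta g}=\sqrt\beta$, and let $q\to0^+$. For integers $j\ge1$ and $r$, exactly $\nu_j$ factors in the infinite product for $[j+rg]$ are unbounded, and the product of the others tends to one. Hence:
$$\frac{[j+rg]}{[j]}\to\beta^{-r(\nu_j+1/2)},\qquad\frac{[2g]}{[g]}\to\frac{1+\beta}{\sqrt\beta}.$$
With these limits, Eq. (16) becomes Eq. (8), and Eq. (17) becomes $\beta^E$. ∎

## 5 On the completeness of the list

Let $\{u_n\}$ be a positive nonconstant TH sequence, in the reduced normalization. If $\tau_2\ne\beta$, it is of type (ii) by Lemma 2.2. We therefore assume that $\tau_2=\beta$. Since $R_1=R_2=Z_0$, we have $\Psi_2(0)=1+\beta$ and $\Psi_2(1)=\Psi_1(2)=1+\beta$. So levels 1 and 2 are standard, with $\nu_1=\nu_2=0$. We must show that the sequence is of type (iii) or (iv).

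### 5.1 The case $\beta=1$

Here all vertices equal $Z_0$ and all the lines equal $L_0$, which contains $R_0$ and $R_1$. Suppose that $R_n=(1+\zeta,1-\zeta)$ and $R_{n+1}=(1+\zeta',1-\zeta')$. Level 1 gives $\zeta\zeta'=0$, so one of these points is $Z_0$. Then level 1 or level 2 puts $R_{n+2}$ on $L_0$.

By induction, $R_n=2(\xi_n,1-\xi_n)$ for all $n$, and one of any two consecutive $\xi_n$ equals $\frac12$. Positivity of the $u_n$ then gives $0<\xi_n<1$ for $n\ge1$. By Lemma 4.2, $\{\xi_n\}$ is a Möbius sequence. Either $\xi_n=\frac12$ for all $n\ge1$, which is type (iii), or $r\ge3$, which is type (iv) with $\alpha=1/r$.

### 5.2 The case $\beta\ne1$

Let $k$, with $3\le k\le\infty$, be the first level that is not standard. If $m,m'\ge1$ and $m+m'<k$, then the vertex $R_{m+m'}$ lies on $L_{\nu_m+\nu_{m'}}$. Therefore:
$$\nu_{m+m'}-\nu_m-\nu_{m'}\in\{0,1\}.\tag{23}$$

Suppose first that $k=\infty$. Then $\nu_n$ is superadditive and $\nu_n+1$ is subadditive. By Fekete's lemma, $\alpha=\lim\nu_n/n$ exists and $\nu_n\le n\alpha\le\nu_n+1$. If $\nu_n=n\alpha$ and $\nu_{n'}+1=n'\alpha$ for some $n$ and $n'$, then $\nu_{nn'}\ge nn'\alpha\ge\nu_{nn'}+1$, which is impossible. So one of the two inequalities is always strict, and the sequence is of type (iii).

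From now on, $k$ is finite. Level $k$ is periodic by (P). We first show that the points stay on the lines $L_i$.

**Lemma 5.1.** *There are sets $N_n\subset\mathbb Z$, $n\ge0$, with the following properties. Either $N_n=\{i\}$ and $R_n=Z_i$, or $N_n=\{i,i+1\}$ and $R_n$ is a point of $L_i$ that is not a vertex. Moreover:*
$$i'-i-\nu_m\in\{0,1\}\qquad\text{for }1\le m<k,\quad i\in N_n,\quad i'\in N_{n+m}.\tag{24}$$

*Proof.* Take $N_0=\{-1,0\}$ and $N_1=\{0\}$. Let $n\ge2$, suppose that the earlier sets have been constructed, and put:
$$\Gamma_n=\{i+\nu_m:\ 1\le m\le\min(n,k-1),\ i\in N_{n-m}\}.$$
For $m<m'$, $i\in N_{n-m}$, and $i'\in N_{n-m'}$, Eqs. (23) and (24) give:
$$(i+\nu_m)-(i'+\nu_{m'})=(i-i'-\nu_{m'-m})-(\nu_{m'}-\nu_m-\nu_{m'-m})\in\{-1,0,1\}.$$
Hence $\Gamma_n=\{\gamma\}$ or $\Gamma_n=\{\gamma,\gamma+1\}$ for some integer $\gamma$.

In the first case, $R_{n-1}=Z_\gamma$, so $R_n\in L_\gamma$. We let $N_n$ be the appropriate subset of $\{\gamma,\gamma+1\}$, and Eq. (24) persists.

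In the second case, the points $S_m=(\beta^{\nu_m}a_{n-m},\beta^{-\nu_m}b_{n-m})$ lie on $L_\gamma$. Since the levels below $k$ are standard, they satisfy $\langle S_m,R_n\rangle_0=1+\beta$. They are not all the same vertex, because $\Gamma_n$ has two elements. They are not all the same nonvertex either, because Eq. (24) with $m=1$ forces one of $R_{n-1},R_{n-2}$ to be a vertex. So their affine span is $L_\gamma$, and:
$$\langle Z_\gamma,R_n\rangle_0=\langle Z_{\gamma+1},R_n\rangle_0=1+\beta.$$
Thus $R_n\in L_\gamma\cap L_{\gamma+1}=\{Z_{\gamma+1}\}$. We put $N_n=\{\gamma+1\}$, and Eq. (24) persists. ∎

In particular, $N_n\subset\{\gamma,\gamma+1\}$ implies $R_n\in L_\gamma$.

**Lemma 5.2.** *There is a fraction $\alpha=\nu/k\in(0,1)$ in lowest terms such that $\nu_m=\lfloor m\alpha\rfloor$ and $\nu_m+\nu_{k-m}=\nu-1$ for $1\le m<k$.*

*Proof.* The numbers $\nu_m+\nu_{k-m}$ form the set $\Gamma_k$. Suppose that $\Gamma_k=\{\gamma,\gamma+1\}$, so that $R_k=Z_{\gamma+1}$. Let $i\in N_n$ and $i'\in N_{n+k}$. Applying Eq. (24) twice, through an element of $N_{n+m}$, we find that $i'-i-(\nu_m+\nu_{k-m})\in\{0,1,2\}$ for every $m$. Hence $i'-i\in\{\gamma+1,\gamma+2\}$, and $\langle Z_i,Z_{i'}\rangle_{\gamma+1}=1+\beta$. Each $R_n$ is an affine combination of the vertices indexed by $N_n$. So level $k$ is standard, a contradiction.

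Thus $\Gamma_k=\{\nu-1\}$ for some integer $\nu$. Extend $\nu_1,\dots,\nu_{k-1}$ to a sequence $\tilde\nu_n$ by $\tilde\nu_0=0$ and $\tilde\nu_{n+k}=\tilde\nu_n+\nu$. This sequence satisfies Eq. (23) for all $m,m'\ge0$. It is enough to check $0\le m,m'<k$. The cases $m+m'\le k$ are immediate, and if $m+m'>k$, then:
$$\tilde\nu_{m+m'}-\nu_m-\nu_{m'}=1-(\nu_m-\nu_{k-m'}-\nu_{m+m'-k})\in\{0,1\}.$$
Consequently $k\nu_m\le\tilde\nu_{km}=m\nu\le k\nu_m+k-1$, that is, $\nu_m=\lfloor m\alpha\rfloor$. Since $\nu_m+\nu_{k-m}=\nu-1$, no $m\alpha$ with $1\le m<k$ is an integer. Since also $\nu_1=0$, we have $0<\alpha<1$. ∎

The levels below $k$ do not yet force the pattern of Lemma 5.2 to repeat. That is a consequence of level $k$.

**Lemma 5.3.** *If $k\nmid n$, then $N_n=\{\lfloor n\alpha\rfloor\}$. If $k\mid n$, then $N_n\subset\{n\alpha-1,n\alpha\}$.*

*Proof.* Let $n$ be the first index at which the statement fails. By Lemma 5.2, $n\ge k$. If $k\mid n$, then $N_{n-1}=\{n\alpha-1\}$, and Eq. (24) with $m=1$ shows that there is no failure. So $n=jk+m$ with $j\ge1$ and $1\le m<k$. Put $\lambda=\lfloor n\alpha\rfloor=j\nu+\nu_m$.

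If $N_{jk}$ had two elements, Eq. (24) would give $N_n=\{\lambda\}$. Hence $R_{jk}=Z_{j\nu-\delta}$ with $\delta\in\{0,1\}$. By Eq. (24), $R_n$ is a point of $L_{\lambda-\delta}$ other than $Z_\lambda$, and $\lambda+1-2\delta\in N_n$. With $\omega=\nu-\delta$, we claim that:
$$R_k=Z_\omega\qquad\text{and}\qquad\tau_k=\beta^{2\omega+1}.\tag{25}$$

If $j=1$, the first equation is already known. Since $\lambda+1-2\delta+\nu_{k-m}=2\omega$, Eq. (24) gives $N_{2k}\subset\{2\omega,2\omega+1\}$, so $R_{2k}\in L_{2\omega}$. Therefore $\langle R_k,R_{2k}\rangle_\omega=1+\beta=\langle R_0,R_k\rangle_\omega$. By the definition of $\tau_k$, this is the second equation.

If $j\ge2$, then $R_{n-2k}=Z_{\lambda-2\nu}$ and $R_{n-k}=Z_{\lambda-\nu}$. Consider the line:
$$\{(a,b):\ \beta^{\nu-\lambda}a+\tau_k\beta^{\lambda-\nu}b=\Psi_k(n-2k)\}.$$
It contains $Z_\lambda$ because $\Psi_k(n-2k)=\beta^\nu+\tau_k\beta^{-\nu}$, and it contains $R_n$ because level $k$ is periodic. So it is $L_{\lambda-\delta}$, and comparing coefficients gives $\tau_k=\beta^{2\omega+1}$. Now $R_{(j-1)k}\in L_{(j-1)\nu-1}$, so periodicity and Eq. (21) give:
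$$\langle R_0,R_k\rangle_\omega=\langle R_{(j-1)k},Z_{j\nu-\delta}\rangle_\omega=1+\beta.$$
This means that $a_k=\beta^\omega$. As $R_k$ and $Z_\omega$ both lie on $L_{\nu-1}$, they coincide. This proves Eq. (25).

For $1\le i<k$, the standard level $i$ now gives $R_{k+i}\in L_{\omega+\nu_i}$, and hence $\langle R_i,R_{i+k}\rangle_\omega=1+\beta$. The same equation holds for $i=0$. By Eq. (25) and periodicity, it holds for all $i\ge0$. So level $k$ is standard, a contradiction. ∎

By Lemma 5.3, the points $R_n$ have the form (22) for some real numbers $\xi_j$ with $\xi_0=0$. Positivity of $u_{jk}$ and $u_{jk+1}$ gives $0<\xi_j<1$ for $j\ge1$. By Lemmata 4.1 and 4.2, $\{\xi_j\}$ is a Möbius sequence, so $\{u_n\}$ is of type (iv). This completes the proof of Theorem 1.1. ∎

## 6 Conclusions

We have classified the even measures whose Hilbert transform is a diagonally scaled Toeplitz-dot-Hankel matrix, and Eq. (14) provides the factors in every case. The ultraspherical formulæ collected in [7] are limits of a single elliptic formula, which also has Sturmian limits. In particular, the structure requires neither convergence nor smoothness of the recurrence coefficients.

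Three questions remain outside our results. We have not classified measures that are not even. We have imposed Eq. (5) on the whole Hilbert matrix, which ties the two diagonal scalings together, and we do not know whether further examples appear when only the triangular matrix $V^{(1)}$ is required to factor. Finally, the algorithm of [15] needs a Hankel factor of low numerical rank, so Theorem 1.1 identifies the candidates for that method but does not by itself supply a fast transform for each of them.
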